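# False Minima in the Hierarchy of LP Relaxations for Weighted Constraint Satisfaction and Planar Max-Cut

Claude

*Autonomous unpublished manuscript*

**Abstract**—Dual cutting plane algorithms for weighted constraint satisfaction add zero constraints and pass messages until the active joint states are locally consistent. We show that this can fall far short of the LP relaxations being optimized. First, we answer Werner's question on planar max-cut in the negative. We construct unweighted planar graphs on $n$ vertices for which the LP over all triples is exact. Yet once the relaxation on the triangles of the graph has been solved, by max-sum diffusion or by any exact method, monotone steps of width up to $c\sqrt n$ cannot improve the bound. Second, on general graphs, solving the relaxation on the shortest cycles can leave the bound a factor $2-\varepsilon$ above the maximum cut, stable against steps of width linear in $n$. Third, every sufficiently large finite-valued instance of bounded arity has local minima of linear level at every value above its LP bound. If the instance admits local progress at all, those below its initial bound can be reached by suitably chosen monotone steps of bounded width.

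**Index Terms**—weighted constraint satisfaction, Markov random field, linear programming relaxation, cutting plane algorithm, max-sum diffusion, k-consistency, planar max-cut

## 1 Introduction

We consider maximizing a sum of functions, each of which depends on a few discrete variables. This is the weighted constraint satisfaction problem (WCSP), also called Gibbs energy minimization.

A standard approach minimizes an upper bound on the optimum, given by the dual of a linear programming (LP) relaxation [1], [2], [3]. Message passing algorithms such as max-sum diffusion decrease the bound monotonically, but they can stop in a local minimum [3], [4]. Werner [1] showed how to continue from there. One adds zero constraints on larger sets of variables and thereby enforces $k$-consistency of the joint states that attain the maxima. Many dual cutting plane algorithms work in this way [5], [6], [7], [8], [9].

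Zero constraints tighten the LP, and they can also free the bound from a local minimum. It is therefore natural to hope that enough of them make a global LP solver unnecessary [1, §10]. Planar max-cut is the test case, because the LP over all triples of variables solves it [10]. Whether enforcing 3-consistency also solves it was left open in [1, §9.6.1].

We call a WCSP a *$k$-minimum* if its active joint states contain a $k$-consistent family. No sequence of monotone steps of width $k$ improves the bound of a $k$-minimum (§3). We obtain the following results.

**Planar max-cut:** For every $k\ge3$ there is an unweighted planar graph with $\Theta(k^2)$ vertices on which the cutting plane algorithm fails if it first finishes with the triangles of the graph. Diffusion from zero messages, in any fair order, converges to a $k$-minimum whose bound exceeds the optimum by $\Omega(k)$. Every exact solver of this first relaxation also ends in such a point. Both orders of magnitude are best possible for this first relaxation (§4).

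**General max-cut:** On suitable graphs, solving the relaxation on the shortest cycles leads to an $\Omega(n)$-minimum whose bound is $2-\varepsilon$ times the optimum (§5). In contrast, for every $\alpha>0$ the LP over all sets of $n^\alpha$ variables has a gap bounded away from 2 [11].

**Arbitrary instances:** Let a finite-valued WCSP have arity at most $j$ and sufficiently many variables. Every number above its level-$j$ LP bound is the bound of an equivalent $\Omega(n)$-minimum of arity at most $j+25$. Unless the WCSP is already a $j$-minimum, monotone steps of width $j+25$ reach such a point for each of these numbers below the initial bound (§6). Here we choose the steps, and they need not be diffusion updates. So monotonicity and local optimality alone guarantee no amount of progress on any such instance.

### 1.1 Other Works

False minima of the basic relaxation are classical [3], [4]. Sontag et al. [7] observed that dual separation detects only strongly violated cycle inequalities. Stronger separation routines use singleton arc consistency [8], [9]. At the points we construct, there is no unsatisfiable small cluster, no unsatisfiable cycle, and no singleton arc inconsistency.

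For crisp constraints, $k$-consistency corresponds to resolution width [12]. It is known to miss counting arguments that an LP captures [13], [14]. This gives WCSPs that are false minima from the start. It does not settle max-cut, where the initial active CSP is 2-coloring and is decided by 3-consistency. In our results the hard CSP is produced by decreasing the bound.

We borrow several ideas. Embedding the pigeonhole principle in a planar tiling problem comes from work on the mutilated chessboard [15], [16]. The relation of planar max-cut to matching is due to Hadlock [17]. Our phase function is a form of the height representation of the triangular antiferromagnet [18]. Proposition 4 is the expansion argument of [13]. Gaps of $2-\varepsilon$ for the LP hierarchy itself hold up to level $n^{\gamma(\varepsilon)}$ [19], whereas ours is at a linear level. The splitting and merging moves of §6 appear in proof systems related to the Sherali–Adams hierarchy [20], [21].

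## 2 Notation and Problem Formulation

We mostly follow [1]. Let $V$ be a set of $n$ **variables**. Each $v\in V$ has a finite domain $X_v$ with at least two **states**. For $A\subseteq V$, an element $x_A$ of $X_A=\prod_{v\in A}X_v$ is a **joint state**. The symbol $[\![\omega]\!]$ equals 1 if $\omega$ is true and 0 otherwise.

A WCSP $f$ is a finite list of **constraints** $f_A\colon X_A\to\mathbb R$. All values are finite. Several constraints may have the same **scope** $A$, and the empty scope is allowed. The **arity** is the largest size of a scope. We write

$$F(x)=\sum_A f_A(x_A),\qquad \mathrm{OPT}=\max_x F(x),\qquad U(f)=\sum_A\max_{x_A}f_A(x_A).$$

The **bound** $U(f)$ is at least $\mathrm{OPT}$. A joint state that maximizes $f_A$ is **active**. Two WCSPs are **equivalent** if they have the same $F$.

A **relaxation** is specified by a set of scopes, which we obtain by adding zero constraints. We always couple all pairs of scopes $B\subset A$. The **reparameterization** $f^\varphi$ adds a message $\varphi_{AB}(x_B)$ to $f_A$ and subtracts it from $f_B$, for each such pair. The dual LP minimizes $U(f^\varphi)$. The primal LP maximizes $\sum_A\sum_{x_A}f_A(x_A)\mu_A(x_A)$ over distributions $\mu_A$ such that $\mu_B$ is a marginal of $\mu_A$. By complementary slackness, the support of any primal optimum is active at every dual optimum. We denote by $L_j$ the LP optimum when all sets of at most $j$ variables are scopes.

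We call $\varphi$ a **local minimum** of a relaxation if there are non-empty sets $S_A$ of active joint states such that $S_B$ is the restriction of $S_A$ whenever $B\subset A$. A **diffusion update** of the pair $(A,B)$ is

$$\varphi_{AB}(x_B)\leftarrow\varphi_{AB}(x_B)+\tfrac12\Big[f_B^\varphi(x_B)-\max_{x_{A\setminus B}}f_A^\varphi(x_A)\Big]\qquad\forall x_B\in X_B .$$

An order of updates is **fair** if every pair occurs in it infinitely often. We use the following known facts.

**Theorem 1** ([1, Theorems 11, 12, 14], [22]). *Diffusion never increases the bound. In any fair order it converges to a fixed point, which is a local minimum. If started in a local minimum, it keeps the bound, and after finitely many updates the sets of all active joint states are consistent on every coupled pair.*

Convergence follows from [22, Proposition 2.7]. That result gives an energy which every update decreases by at least the length of the step, and which is bounded if the values $f^\varphi_A(x_A)$ are. These values are bounded here, because their maximum does not increase and the sum of the mean values of the constraints is invariant.

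**Max-cut** on a graph $(V,E)$ is the WCSP with $X_v=\{0,1\}$ and $f_{uv}=[\![x_u\ne x_v]\!]$ for $uv\in E$. An edge is **uncut** if its ends have equal states. We call $\varphi$ **symmetric** if each message is invariant under flipping all its arguments. Diffusion preserves symmetry.

## 3 Local Minima of Level k

**Definition 1.** *A **$k$-consistent family** consists of non-empty sets $S_K\subseteq X_K$, one for each $K\subseteq V$ with $|K|\le k$, such that $S_K$ is the restriction of $S_{K'}$ whenever $K\subseteq K'$. A WCSP of arity at most $k$ is a **$k$-minimum** if there is such a family for which every element of $S_A$ is active in every constraint $f_A$.*

Thus a $k$-minimum is a local minimum even after all zero constraints of arity at most $k$ have been added. It is **false** if its bound exceeds $\mathrm{OPT}$.

### 3.1 Monotone Steps

A **tree of bags** of width $k$ is a tree whose nodes $t$ carry sets $K_t\subseteq V$ of size at most $k$. Joint states $x^t\in X_{K_t}$ are **compatible** if $x^s$ and $x^t$ agree on $K_s\cap K_t$ for all adjacent $s,t$. A tree decomposition is a special case.

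**Proposition 2.** *Let $S$ be a $k$-consistent family. In a tree of bags of width $k$, any element of any $S_{K_t}$ extends to compatible joint states that all belong to $S$.*

*Proof:* Move outward from $t$. At each tree edge, restrict to the intersection of the two bags and then extend to the new bag. □

Consequently, at a $k$-minimum every sub-CSP of the active joint states with treewidth less than $k$ is satisfiable. If $k$ exceeds the arity, singleton arc consistency deletes no state of $S$ either. Indeed, for $a\in S_{\{v\}}$, the restrictions to $A$ of the elements of $S_{A\cup\{v\}}$ with $x_v=a$ are arc consistent.

**Definition 2.** *A **step of width $k$** replaces some constraints by new ones without increasing the bound, subject to the following condition. There is a tree of bags of width $k$, and each old and new constraint is attached to a bag containing its scope. On all compatible joint states, the sum of the new constraints is at least the sum of the old ones.*

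**Example 1.** The following are steps of width $k$, provided that all scopes have size at most $k$ and the bound does not increase:

- adding a zero constraint, or a diffusion update;
- any equivalent transformation within a set of $k$ variables;
- any simultaneous change of messages whose pairs $(A,B)$ form a tree;
- any equivalent transformation on the bags of a tree decomposition with bags of size at most $k$, such as a triangulated cycle of any length. □

**Theorem 3.** *A step of width $k$ takes a $k$-minimum to a $k$-minimum with the same bound.*

*Proof:* Evaluate the constraints at any compatible joint states from the family $S$. Then

$$\sum_{\rm old}\max f_A=\sum_{\rm old}f_A\le\sum_{\rm new}f_A\le\sum_{\rm new}\max f_A\le\sum_{\rm old}\max f_A .$$

So equality holds throughout, and these joint states are active in the new constraints. By Proposition 2, every element of $S_A$ occurs in this way for each new constraint $f_A$. □

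### 3.2 Sparse CSPs

Call a relation **2-free** if any states of any two of its variables extend to a permitted joint state.

**Proposition 4.** *Let a CSP on Boolean variables consist of 2-free relations of arity $\ell$, where $3\le\ell\le k$. Suppose that any $s\le8k$ relations involve at least $(\ell-\frac54)s$ variables. Then there is a $k$-consistent family $S$ such that every relation, with scope $A$, contains $S_A$.*

*Proof:* A set $R$ of relations *refutes* $x_K$ if no extension of $x_K$ satisfies $R$. Let $R$ be a minimal refuting set, of size $s\le 8k$.

Each relation in $R$ has at least three variables that lie in $K$ or in another relation of $R$. Otherwise we could satisfy the other relations by minimality and then this one by 2-freeness. So each relation has at most $\ell-3$ private variables outside $K$. Its other variables outside $K$ occur at least twice. Hence $R$ involves at most $(\ell-\frac32)s+|K|$ variables, which gives $s\le4|K|$.

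Let $S_K$ consist of the joint states that no set of at most $4k$ relations refutes. The inequality above shows that $S_\emptyset\neq\emptyset$. Clearly $S$ is closed under restriction and satisfies every relation. Let $|K|<k$, and suppose that both extensions of $x_K$ to a further variable lie outside $S$. Then at most $8k$ relations refute $x_K$. Hence at most $4|K|$ relations do, and $x_K\notin S_K$. □

## 4 Planar Max-Cut

The **triangle relaxation** of max-cut on a graph has as scopes the vertices, edges and 3-cycles of the graph.

**Theorem 5.** *For every $k\ge3$ there is a planar graph $G$ with $\Theta(k^2)$ vertices and degree at most 6 such that:*

*(a) the optimum of the triangle relaxation is at least $\mathrm{OPT}+14k$, whereas $L_3=\mathrm{OPT}$;*

*(b) every symmetric local minimum of the triangle relaxation is a dual optimum of it, and in particular so is the limit of diffusion from $\varphi=0$ in any fair order;*

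*(c) every dual optimum of the triangle relaxation is a $k$-minimum.*

This answers the question of [1, §9.6.1]. Start from any point in (b) or (c), add all zero constraints of arity at most $k$, and run diffusion. By Theorem 1, the active joint states become strongly $k$-consistent, while the bound stays at least $\mathrm{OPT}+14k$. By Theorem 3, no other sequence of steps of width $k$ does better.

The equality $L_3=\mathrm{OPT}$ holds for all planar graphs. The LP over all triples implies the cycle inequalities, and these describe the cut polytope of a planar graph [10]. We prove the remaining claims in §4.1–§4.4.

### 4.1 The Graph

Put $m=14k$, $W=30$, $M=2mW$ and $N=3mW$. Take the lattice points $(i,j)$ with $0\le i\le N$ and $0\le j\le M$, and identify $(0,j)$ with $(N,j)$. Triangulate this cylinder by the **lower cells** $\{(i,j),(i+1,j),(i+1,j+1)\}$ and the **upper cells** $\{(i,j),(i,j+1),(i+1,j+1)\}$. The two kinds are equally numerous, and each interior edge lies in one cell of each kind.

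For a real number $\theta$, let $\operatorname{bit}(\theta)=\lfloor2\theta\rfloor\bmod2$. We give the boundary points the **prescribed states** $\operatorname{bit}(\theta)$, where

$$\theta(i,0)=\frac i3+\frac{\min(i,M)}W,\qquad\theta(i,M)=\frac i3+\frac{\max(0,i-M)}W.\tag{1}$$

Along each boundary, $\theta$ grows in increments from $[\frac13,\frac12)$. So no two consecutive boundary edges are uncut, and the number of cut edges is twice the total growth. The growth is $N/3+2m$ at $j=0$ and $N/3+m$ at $j=M$. Hence the two boundaries have $N/3-4m$ and $N/3-2m$ uncut edges, respectively.

Delete every cell that contains an uncut boundary edge. These are lower cells at $j=0$ and upper cells at $j=M$. Among the remaining cells:

- there are $2m$ more lower cells than upper cells;
- each cell shares an edge with at least two others.

The second claim holds because no two consecutive boundary cells are deleted.

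To build $G$, take vertex-disjoint copies of the remaining cells. For each lattice edge $uv$ lying in two of them, join its copies $u_0v_0$ and $u_2v_2$ by a **link**. The link has new vertices $u_1,v_1,c_1,c_2,z_1,z_2$ and consists of two wheels. For $i=1,2$, the hub $z_i$ is adjacent to all vertices of the rim cycle

$$(u_{i-1},\,v_{i-1},\,v_i,\,u_i,\,c_i).$$

Shrinking the cells and drawing each link in the resulting gap shows that $G$ is planar. It has $\Theta(k^2)$ vertices and degree at most 6.

Vertices of different cells are non-adjacent in $G$, and a 3-cycle through a new vertex stays within one wheel. So the set $\mathcal T$ of 3-cycles consists of the cells and of five triangles per wheel. We name the latter by their rim edges:

$$\tau_0\colon u_{i-1}v_{i-1},\quad\tau_1\colon v_{i-1}v_i,\quad\tau_2\colon v_iu_i,\quad\tau_3\colon u_ic_i,\quad\tau_4\colon c_iu_{i-1}.$$

Every edge lies in one or two triangles. In the second case the edge is **shared** and the two triangles are **neighbors**. Every triangle has at least two shared edges. In a wheel, $\tau_0,\dots,\tau_4$ form a cycle of neighbors, and only $\tau_0$ and $\tau_2$ have a neighbor outside the wheel.

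### 4.2 The Gap

Let $E$ be the edge set of $G$ and put $U^*=|E|-|\mathcal T|/2$. We first show that $U^*$ is the optimum of the triangle relaxation.

For the dual, move $-\frac12[\![e\text{ uncut}]\!]$ from each edge $e$ into each triangle containing it. Each edge then has maximum 1 and each triangle has maximum $-\frac12$. The bound is $U^*$.

For the primal, we give the shared edges positive weights that sum to 1 in every triangle. A cell divides weight 1 equally among its shared edges, and each edge $u_1v_1$ gets $\frac14$. Consider a wheel in which $u_{i-1}v_{i-1}$ has weight $p$ and $u_iv_i$ has weight $q$, so that $p+q\le\frac34$. Its spokes to $v_{i-1},v_i,u_i,c_i,u_{i-1}$ get, respectively,

$$\frac{1-p+q}2,\quad\frac{1+p-q}2,\quad\frac{1-p-q}2,\quad\frac{1+p+q}2,\quad\frac{1-p-q}2 .$$

Call a joint state of a triangle **good** if exactly one edge is uncut and that edge is shared. Let $\mu_T$ choose the uncut edge according to the weights, and then choose one of the two corresponding joint states uniformly. The marginals agree on edges and vertices. The weights sum to $|\mathcal T|/2$, so the primal value is $U^*$. By complementary slackness,

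$$\textit{good joint states and their restrictions are active at every dual optimum.}\tag{2}$$

Now fix any $x\in X_V$, and let each triangle pick one of its uncut edges. Two triangles are *paired* if they pick the same edge. If $r$ triangles are unpaired, at least $(|\mathcal T|+r)/2$ edges are uncut.

Group each lower cell with the triangles of its links. A group has odd size, and its only outside neighbors are upper cells. So every group contains a triangle that is unpaired or paired with an upper cell. Hence $r\ge2m$ and $\mathrm{OPT}\le U^*-m$. This proves (a).

### 4.3 Solving the Triangle Relaxation

By Theorem 1, diffusion from a symmetric local minimum keeps the bound and converges to a symmetric fixed point. For (b), it thus suffices to show that every symmetric fixed point has bound $U^*$.

A symmetric message on a vertex is constant, and constants cancel in the bound. Up to constants, we therefore have

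$$f_T^\varphi=-\sum_{e\subset T}a_{Te}[\![e\text{ uncut}]\!],\qquad f_e^\varphi=1-\Big(1-\sum_{T\supset e}a_{Te}\Big)[\![e\text{ uncut}]\!]$$

for some real numbers $a_{Te}$. Let $T$ have edges $e,g,h$. If $e$ is cut, exactly one of $g,h$ is uncut. If $e$ is uncut, both or neither are. So the fixed point condition gives

$$2a_{Te}=1-a_{T'e}+\sigma_{Te},\qquad\sigma_{Te}=\min(a_{Tg},a_{Th})-\min(0,a_{Tg}+a_{Th}).\tag{3}$$

Here $T'$ is the other triangle containing $e$, and $a_{T'e}=0$ if $e$ is not shared.

Let $D$ be the largest value of $|a_{Te}-\frac12|$ over shared edges, and suppose $D>0$. For an unshared edge, (3) gives $a_{Te}\ge\frac34-\frac D2>\frac12-D$. For a shared edge $e$, we then have:

- $\sigma_{Te}\ge\frac12-D$, with equality only if $a_{Tg}=\frac12-D$ for some other shared edge $g$ of $T$.
- $\sigma_{Te}\le\frac12+D$, with equality only if $a_{Tg}=\frac12+D$ for all other shared edges $g$ of $T$.

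For the second claim, note that $\sigma_{Te}$ equals either $\min(a_{Tg},a_{Th})$ or $-\max(a_{Tg},a_{Th})$. The latter is at most $D-\frac12$, and at least one of $g,h$ is shared.

Call $T$ *high* if $a_{Te}=\frac12+D$ on all its shared edges. For shared $e$, rewrite (3) as

$$2(a_{Te}-\tfrac12)=-(a_{T'e}-\tfrac12)+(\sigma_{Te}-\tfrac12).$$

If $a_{Te}=\frac12+D$, then $T$ is high and $a_{T'e}=\frac12-D$. If $a_{Te}=\frac12-D$, then $T'$ is high and a second shared edge of $T$ has value $\frac12-D$. Therefore high triangles exist, no two of them are neighbors, and every neighbor of a high triangle has at least two high neighbors.

The links make this impossible:

1. If $\tau_0$ is high, then its neighbors $\tau_1$ and $\tau_4$ force $\tau_2$ and $\tau_3$ to be high. But these are neighbors. So $\tau_0$ is not high, and by symmetry neither is $\tau_2$.
2. If $\tau_3$ is high, then $\tau_4$ forces $\tau_0$ to be high. So $\tau_3$ is not high, and by symmetry neither is $\tau_4$.
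3. If $\tau_1$ is high, then the outside neighbors of $\tau_0$ and $\tau_2$ are both high. One of them is a triangle $\tau_0$ or $\tau_2$ of the other wheel, contrary to item 1.
4. If a cell is high, then a neighboring wheel triangle needs a high neighbor in its own wheel, and there is none.

Hence $D=0$. Then $a_{Te}=\frac12$ on shared edges and $a_{Te}=\frac34$ on the others, and the bound is $U^*$. This proves (b).

### 4.4 k-consistency of Active Joint States

By (2), it suffices for (c) to find a $k$-consistent family that is good on every triangle. We derive it from partial matchings between a set $P$ of size $2m$ and a disjoint set $Q$ of size $m$. The elements of each set are numbered from 0.

Let $\rho(t)=\min(1,\max(0,t))$. For $a\in P$ and $b\in Q$, put

$$g_a(i,j)=\rho\Big(\frac{\min(i,M-j)}W-a\Big),\qquad h_b(i,j)=\rho\Big(\frac{i-M}W-b\Big).$$

For a partial matching $\pi\subseteq P\times Q$, define

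$$\theta^\pi(i,j)=\frac{i+j}3+\sum_{(a,b)\in\pi}\max\big(g_a(i,j),h_b(i,j)\big),\qquad x^\pi=\operatorname{bit}(\theta^\pi).\tag{4}$$

Each summand is 0 at $i=0$ and 1 at $i=N$, and $N/3$ is an integer. So $x^\pi$ is well defined on the cylinder.

*No cell is monochromatic under $x^\pi$, whether deleted or not.* Along a lattice edge, at most one $g_a$ and at most one $h_b$ change, each by $1/W$. Since $\pi$ is a matching, the sum in (4) changes by at most $2/W=1/15$. Going around a cell in a suitable direction, $(i+j)/3$ advances by $1/3$ modulo 1 on each edge. So the three values of $\theta^\pi$ divide the circle $\mathbb R/\mathbb Z$ into arcs shorter than $1/2$. Both halves $[0,\frac12)$ and $[\frac12,1)$ then contain one of them.

Represent each lattice point with $0\le i<N$. Its **ports** are the elements $a$ and $b$ for which $g_a$ or $h_b$, respectively, is not an integer there. A point has at most two ports. A pair of $\pi$ that contains neither port contributes an integer to (4), so it does not affect the state of the point.

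At $j=0$ we have $\max(g_a,h_b)=g_a$ and $\sum_a g_a=\min(i,M)/W$. At $j=M$ we have $\max(g_a,h_b)=h_b$ and $\sum_bh_b=\max(0,i-M)/W$, and $M/3$ is an integer. Comparing with (1), *a boundary point has its prescribed state whenever its ports are matched.*

We transfer $x^\pi$ to $G$. Copies of a lattice point get its state. In the link of $uv$, the vertex $u_1$ gets $x_u$, the vertex $v_1$ gets $1-x_v$, and $c_1,c_2,z_1,z_2$ get $1-x_u$. No wheel triangle is monochromatic and all unshared rim edges are cut. So all wheel triangles are good.

Each vertex of $G$ copies or negates one lattice point. Let its ports be the ports of that point and of the lattice neighbors of that point. There are at most 14 of them.

Suppose that all ports of the vertices of a cell in $G$ are matched. An unshared edge of this cell is of one of two types. If it is a boundary edge, it is cut by the prescribed states. Otherwise it is a side of a deleted cell. The boundary edge of that deleted cell has its prescribed states, so it is uncut. As the deleted cell is not monochromatic, its other two sides are cut. Hence our cell is good.

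For $|K|\le k$, define

$$S_K=\{\,x^\pi_K\mid\pi\text{ matches all ports of the vertices in }K\,\}.$$

If $K\subseteq K'$, every element of $S_{K'}$ restricts to an element of $S_K$. Conversely, take $x_K^\pi\in S_K$ and discard from $\pi$ the pairs that contain no port of $K$. Then match the remaining ports of $K'$ one at a time. Every pair contains a port of $K'$. So as long as some port is unmatched, there are fewer than $14k=m$ pairs, and a free partner exists. The states on $K$ do not change in this process.

Thus $S$ is $k$-consistent and good on all triangles. This completes the proof of Theorem 5. □

### 4.5 The Parameters Are Best Possible

The same proof applies to disjoint copies of $G$, with the product of their families. This gives planar graphs on $n$ vertices with gap $\Omega(n/k)$, for every $k$ up to order $\sqrt n$. Baker's layering argument [23] gives matching limits.

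**Proposition 6.** *Let $f$ be a $k$-minimum, $k\ge5$, whose scopes are cliques of a planar graph on $n$ vertices. Let $R=\sum_A(\max f_A-\min f_A)$. Then*

$$U(f)-\mathrm{OPT}\le R\big/\lfloor(k-2)/3\rfloor .$$

*Moreover, $U(f)=\mathrm{OPT}$ if $k\ge C\sqrt n$, where $C$ is an absolute constant.*

*Proof:* Put $s=\lfloor(k-2)/3\rfloor$ and divide each component into breadth-first layers. Discard the constraints that meet both layer $l$ and layer $l+1$, for all $l$ in one residue class modulo $s$. For some class, they contribute at most $R/s$ to $R$.

Any $s$ consecutive layers have treewidth at most $3s+1$ [24]. By Proposition 2, some $x\in X_V$ is active in all remaining constraints, which gives the inequality. The last claim holds because planar graphs have treewidth $O(\sqrt n)$ [25]. □

For the dual optimum constructed in §4.2, we have $R=O(n)$.

## 5 Max-Cut on General Graphs

Without planarity, both the level and the gap can be much larger. The **shortest cycle relaxation** has as scopes the vertices, the edges, and the vertex sets of all shortest cycles.

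**Theorem 7.** *For every $\varepsilon>0$ there are an odd $\ell$ and $\delta>0$ such that, for all large $n$, some graph with $n$ vertices and girth $\ell$ has these properties:*

*(a) $\mathrm{OPT}\le(\frac12+\varepsilon)|E|$, whereas the shortest cycle relaxation has optimum at least $(1-\varepsilon)|E|$;*

*(b) every symmetric local minimum of this relaxation is a dual optimum of it;*

*(c) every dual optimum of this relaxation is a $\lfloor\delta n\rfloor$-minimum.*

*Proof:* Fix an odd $\ell\ge\max(3,1/\varepsilon)$ and an integer $d\ge2/\varepsilon^2$. Draw $dn$ sequences independently and uniformly from $V^\ell$, and read each as a closed walk.

For a fixed $x$, the expected fraction of cut edges in a walk is at most $\frac12$. By Hoeffding's inequality, the overall fraction exceeds $\frac12+\frac\varepsilon2$ with probability at most $e^{-n}$. So with probability $1-o(1)$ this happens for no $x$.

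Consider $s\le n/\ell$ fixed sequences. The probability that at least $t$ of their $\ell s$ entries repeat an earlier entry is at most $2^{\ell s}(\ell s/n)^t$. We use this estimate twice.

First, the probability that some $s\le8\delta n$ sequences involve fewer than $(\ell-\frac54)s$ vertices is at most

$$\sum_{1\le s\le8\delta n}\Big(e\,d\,2^\ell\ell^{5/4}(s/n)^{1/4}\Big)^s .$$

This is at most $\frac13$ for small $\delta$.

Second, the expected number of sets of $s\le\ell$ sequences that involve at most $(\ell-1)s$ vertices is $O(1)$. With probability at least $\frac23$, their number is at most three times its expectation.

Fix an outcome with all three good properties, and delete the $O(1)$ sequences that belong to the latter sets. The remaining sequences are edge-disjoint $\ell$-cycles. Any $\ell$ or fewer of them form an acyclic incidence graph with their vertices. So their union has no other cycle of length at most $\ell$. For large $n$ it satisfies $\mathrm{OPT}\le(\frac12+\varepsilon)|E|$.

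Moving each edge constraint into its cycle gives the bound $(1-1/\ell)|E|$. The same value is attained in the primal by taking, on each cycle, the uniform distribution over the joint states with exactly one uncut edge. This proves (a). It also shows that these joint states and their restrictions are active at every dual optimum.

At a symmetric local minimum, each cycle has an active joint state whose restrictions to its edges are active. The vertex messages are constants, which cancel in the bound. Apart from them, the maxima of a cycle and its edges sum to the number of edges cut by this joint state. That number is at most $\ell-1$, which proves (b).

The relation "exactly one edge is uncut" is 2-free. Indeed, the two arcs between two vertices of an odd cycle have lengths of different parity. Whatever the two states are, one arc can be fully cut and the other given exactly one uncut edge. Now (c) follows from Proposition 4. □

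## 6 False Minima of Arbitrary Instances

In §4 and §5 we chose the instance and let the algorithm find the false minimum. Here the instance is arbitrary and we choose the steps.

**Theorem 8.** *There is an absolute constant $\delta>0$ with the following property. Let $f$ be any finite-valued WCSP on $n$ variables with arity at most $j$, where $j\ge2$ and $j+25\le k=\lfloor\delta n\rfloor$.*

*(a) For every $\beta\ge L_j$, there is a $k$-minimum that is equivalent to $f$, has arity at most $j+25$, and has bound $\beta$.*

*(b) If $f$ is not a $j$-minimum and $L_j\le\beta<U(f)$, then such a $k$-minimum is reached from $f$ by finitely many steps of width $j+25$. All of them are equivalent transformations.*

An **atom** is a function $[\![x_A=a]\!]$ with $a\in X_A$. Its **size** is $|A|$, and the **empty atom** is the constant 1. An atom is **outside** a family $S$ if $a\notin S_A$.

### 6.1 A Partition of Unity

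The main tool is a way to write the constant 1 as a sum of non-negative local terms that all vanish on a consistent family.

**Proposition 9.** *There is $\delta>0$ such that, whenever $25\le k\le\delta n$, there is a $k$-consistent family $S$ with the following property. The constant 1 is a non-negative combination of atoms of size at most 25 that are all outside $S$.*

*Proof:* We may assume that the variables are Boolean. Otherwise, map each domain onto $\{0,1\}$ and take preimages of the family and of the atoms.

Put $m=\lfloor n/5\rfloor$. Take the union of five independent random perfect matchings between $m$ left and $m$ right nodes. A given set of $s\le m$ nodes spans more than $5s/4$ edges with probability at most $2^{5s}(s/m)^{5s/4}$. There are at most $(2em/s)^s$ such sets. For a small absolute $\gamma>0$,

$$\sum_{1\le s\le\gamma m}\big(64e\,(s/m)^{1/4}\big)^s<1 .$$

So we can fix a bipartite multigraph in which any $s\le\gamma m$ nodes touch at least $(5-\frac54)s$ edges. Identify its $5m$ edges with distinct variables.

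Let $y_i$ be the sum of the five variables at node $i$. Put $t_i=y_i-2$ for left nodes and $t_i=3-y_i$ for right nodes. The relations $t_i=0$ are 2-free. With $\delta=\gamma/80$, Proposition 4 gives a $k$-consistent family $S$ that satisfies them all.

On the other hand, $\sum_it_i=m$ identically, and $t_i\ge-2$. Write $t_i=t_i^+-t_i^-$ for the positive and negative parts, and put

$$p=\frac1m\sum_it_i^+,\qquad q=\frac1{4m}\sum_it_i^-,\qquad r=\frac1{4m}\sum_i(2-t_i^-).$$

Then $p=1+4q$ and $r=1-q$. Hence $pr^4=r^5+5qr^4$, and

$$p\,r^4+\sum_{l=2}^5\binom5l q^l\,r^{5-l}=(q+r)^5=1.\tag{5}$$

Expand the left side of (5). Every term is a product of five non-negative functions of five variables each, and at least one factor is some $t_i^+$ or $t_i^-$. Write the term as a combination of atoms on its at most 25 variables. Each atom with a positive coefficient violates a relation $t_i=0$, so it is outside $S$. □

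### 6.2 Moving Weight between Atoms

Fix $w\ge2$, a variable $v_0$, and $U=U(f)$. A **weighting** $\lambda$ gives a non-negative weight to each atom of size at most $w$. It **represents** the function $\sum_\alpha\lambda_\alpha\alpha$.

We associate with $\lambda$ a WCSP made of the following separate constraints:

- the constant $U$;
- the constraint $-\lambda_\alpha\alpha$, for each non-empty atom $\alpha$;
- the constraint $-\lambda_\emptyset[\![x_{v_0}=b]\!]$, for each $b\in X_{v_0}$.

All constraints but the first have maximum 0, so the bound is $U$. The objective is $U-\sum_\alpha\lambda_\alpha\alpha$.

For $|A|<w$ and $v\notin A$, we have

$$[\![x_A=a]\!]=\sum_{b\in X_v}[\![x_A=a,\ x_v=b]\!].\tag{6}$$

A **move** transfers some weight from one side of (6) to the other, keeping all weights non-negative. It is a step of width $w$ with a single bag, namely $A\cup\{v\}$, or $\{v,v_0\}$ if $A$ is empty. Moves are reversible.

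**Proposition 10.** *Suppose that two weightings represent the same function and both give the empty atom positive weight. Then they are connected by finitely many moves.*

*Proof:* We first show that the identities (6) span all linear relations among the atoms. Fix a reference state for each variable. By (6), every atom can be rewritten as a signed combination of atoms that use no reference state. The latter atoms are linearly independent. To see this, take an atom of least size in a supposed relation, and evaluate the relation at its joint state padded with reference states.

Next, starting from the empty atom and repeatedly transferring half of a weight to larger atoms, we can make all weights positive. By reversibility, we may assume that all entries of both weightings $\lambda,\lambda'$ are at least some $\eta>0$.

Write $\lambda'-\lambda=\sum_ic_iz_i$, where $z_i$ are the coefficient vectors of the identities (6). Choose an integer $T>\sum_i|c_i|/\eta$. Apply the changes $c_iz_i/T$ in turn, for $T$ rounds. After each round we are on the segment between $\lambda$ and $\lambda'$, and within a round no entry changes by as much as $\eta$. So all these changes are moves. □

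### 6.3 Proof of Theorem 8

Let $S$ be the family from Proposition 9. An optimal dual solution of level $j$ writes $L_j-F$ as a non-negative combination of atoms of size at most $j$. Hence $\beta-F$ is also such a combination.

Multiply this combination by the partition of unity from Proposition 9. A product of two atoms is zero or an atom, and that atom is outside $S$ if one of the factors is. We obtain

$$F=\beta-\sum_\alpha\nu_\alpha\alpha,\qquad\nu_\alpha\ge0,\tag{7}$$

where all atoms have size at most $j+25$ and are outside $S$. Regard the terms of (7) as constraints. The bound is $\beta$, and all joint states in $S$ are active. This proves (a).

For (b), split each $f_A$ into the constant $\max f_A$ and non-positive multiples of the atoms of its inactive joint states. Collect the constants and merge equal atoms. These steps have width at most $j$, and they give a weighting that represents $U-F$.

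We claim that moves with $w=j$ can give the empty atom positive weight. A move that uses only half of the available weight removes no atom from the support. Apply such moves until the support $Z$ cannot grow. Then $Z$ contains the left side of (6) if and only if it contains all atoms on the right side.

Suppose that the empty atom is not in $Z$. Then the joint states whose atoms are not in $Z$ form a $j$-consistent family. All of them are active in $f$, because $Z$ contains the atoms of the inactive joint states. This contradicts the assumption that $f$ is not a $j$-minimum, and the claim follows.

Now let $w=j+25$. By (7), the weighting with $U-\beta>0$ on the empty atom and $\nu_\alpha$ elsewhere also represents $U-F$. By Proposition 10, we can reach it by moves. Finally, replace the constant $U$ and the constraints $-(U-\beta)[\![x_{v_0}=b]\!]$ by the constant $\beta$. This step of width 1 yields the WCSP (7). □

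**Example 2.** Part (a) applies to the zero function, to ferromagnetic Ising models and to trees. Each of them has, for large $n$, equivalent $\Omega(n)$-minima of arity at most 27 with arbitrarily large bounds. Part (b) applies to max-cut on any large graph that contains a triangle. There, steps of width 28 can end in an $\Omega(n)$-minimum with bound arbitrarily close to $|E|$. □

## 7 Conclusion

Adding zero constraints does not substitute for solving the LP globally. For planar max-cut, the LP needs triples, whereas enforcing consistency after the triangle relaxation can need sets of $\Theta(\sqrt n)$ variables. For general max-cut, consistency at a linear level after the shortest cycle relaxation can leave a gap that the LP avoids at level $n^\alpha$.

The results have the following limits:

- Theorems 5 and 7 concern algorithms that first finish with the shortest cycles. Some restriction on the steps is necessary. If we omit the partition of unity in §6.3, the proof shows that suitable steps of width $j$ reach $L_j$ from any WCSP of arity at most $j$ that is not a $j$-minimum.
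- These two theorems use exact ties. Near our minima the consistent family is almost active, so a separation routine with a fixed tolerance finds nothing. We have not shown that diffusion with further zero constraints, started near such a minimum, cannot drift away from it.
- Theorem 8 needs no ties in the input. However, its steps use repeated scopes and are chosen adversarially. We do not claim that diffusion takes them.

It remains open whether some simple order of diffusion updates, with all triples present from the start, solves planar max-cut. By Theorem 5, a proof would have to use more than 3-consistency of the limit.

## References

[1] T. Werner, "Revisiting the linear programming relaxation approach to Gibbs energy minimization and weighted constraint satisfaction," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 32, no. 8, 2010.

[2] M. I. Shlezinger, "Syntactic analysis of two-dimensional visual signals in noisy conditions," *Cybernetics and Systems Analysis*, vol. 12, no. 4, 1976.

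[3] T. Werner, "A linear programming approach to max-sum problem: A review," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 29, no. 7, 2007.

[4] V. Kolmogorov, "Convergent tree-reweighted message passing for energy minimization," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 28, no. 10, 2006.

[5] D. Sontag, T. Meltzer, A. Globerson, T. Jaakkola, and Y. Weiss, "Tightening LP relaxations for MAP using message passing," in *Conf. Uncertainty in Artificial Intelligence (UAI)*, 2008.

[6] N. Komodakis and N. Paragios, "Beyond loose LP-relaxations: Optimizing MRFs by repairing cycles," in *European Conf. on Computer Vision (ECCV)*, 2008.

[7] D. Sontag, D. K. Choe, and Y. Li, "Efficiently searching for frustrated cycles in MAP inference," in *Conf. Uncertainty in Artificial Intelligence (UAI)*, 2012.

[8] T. Dlask, T. Werner, and S. de Givry, "Super-reparametrizations of weighted CSPs: Properties and optimization perspective," *Constraints*, vol. 28, 2023.

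[9] A. Lev-Ran, P. Arkhipov, and V. Kolmogorov, "Tighter relaxations for MAP-MRF optimization via singleton arc consistency," arXiv:2605.13392, 2026.

[10] F. Barahona and A. R. Mahjoub, "On the cut polytope," *Mathematical Programming*, vol. 36, no. 2, 1986.

[11] S. B. Hopkins, T. Schramm, and L. Trevisan, "Subexponential LPs approximate max-cut," in *Symp. on Foundations of Computer Science (FOCS)*, 2020.

[12] A. Atserias and V. Dalmau, "A combinatorial characterization of resolution width," *J. Computer and System Sciences*, vol. 74, no. 3, 2008.

[13] E. Ben-Sasson and A. Wigderson, "Short proofs are narrow – resolution made simple," *J. ACM*, vol. 48, no. 2, 2001.

[14] A. Atserias and V. Dalmau, "Promise constraint satisfaction and width," in *Symp. on Discrete Algorithms (SODA)*, 2022.

[15] M. Alekhnovich, "Mutilated chessboard problem is exponentially hard for resolution," *Theoretical Computer Science*, vol. 310, 2004.

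[16] S. Dantchev and S. Riis, "'Planar' tautologies hard for resolution," in *Symp. on Foundations of Computer Science (FOCS)*, 2001.

[17] F. Hadlock, "Finding a maximum cut of a planar graph in polynomial time," *SIAM J. Computing*, vol. 4, no. 3, 1975.

[18] H. W. J. Blöte and H. J. Hilhorst, "Roughening transitions and the zero-temperature triangular Ising antiferromagnet," *J. Physics A*, vol. 15, 1982.

[19] M. Charikar, K. Makarychev, and Y. Makarychev, "Integrality gaps for Sherali–Adams relaxations," in *Symp. on Theory of Computing (STOC)*, 2009.

[20] A. Atserias and M. Lauria, "Circular (yet sound) proofs," in *Conf. on Theory and Applications of Satisfiability Testing (SAT)*, 2019.

[21] J. Larrosa and E. Rollon, "Towards a better understanding of (partial weighted) MaxSAT proof systems," in *Conf. on Theory and Applications of Satisfiability Testing (SAT)*, 2020.

[22] V. Voráček and T. Werner, "Convergence of some convex message passing algorithms to a fixed point," in *Intl. Conf. on Machine Learning (ICML)*, 2024.

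[23] B. S. Baker, "Approximation algorithms for NP-complete problems on planar graphs," *J. ACM*, vol. 41, no. 1, 1994.

[24] N. Robertson and P. D. Seymour, "Graph minors. III. Planar tree-width," *J. Combinatorial Theory, Series B*, vol. 36, no. 1, 1984.

[25] R. J. Lipton and R. E. Tarjan, "A separator theorem for planar graphs," *SIAM J. Applied Mathematics*, vol. 36, no. 2, 1979.
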